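# Spontaneous Learning from a Fixed Dataset Reaches the Information-Theoretic Threshold at Weak Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much data does an agent need when its own labels are its only training signal? We study a linear classifier in the limit of strong regularization, started at random and repeatedly refitted to its own hard labels on random batches of one fixed dataset. The data are $n$ samples of a symmetric two-cluster Gaussian mixture with noise level $\sigma$ in dimension $N$, and we take $N\to\infty$ followed by $\sigma\to\infty$. We prove that any fixed ratio $n/(\sigma^4N)>1$ suffices. With a suitable batch size, the agent acquires a macroscopic alignment with the clusters in $O(\sigma^2\log N)$ steps and keeps it for any fixed number of further steps. For $n\le\sigma^4N$, no method can achieve such an alignment. In the same limit we locate a sharp memorization transition at batch size $\frac\pi4\sqrt{nN}$, above which long-lived rules form even on pure noise.

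---

A classifier that imitates itself can discover structure it was never asked to find. Ariosto, Garnier-Brun, Saglietti and Straziota [1] exhibited this in a minimal model and called the resulting persistent rules *functional replicators*. Their replica theory, like the earlier exact analysis of Oymak and Gulcu [2], gives the agent new data at every step. They observe numerically that replicators also form when a bounded dataset is resampled, and leave the theory of data reuse open.

A fixed dataset is a harder test of the idea. The agent can then be consistent with itself by memorizing accidents of the sample, so persistence need not indicate learning. The closely related Lloyd algorithm can indeed freeze at its initial partition [3]. A fixed dataset also has an absolute benchmark: the mixture is learnable precisely above the spectral threshold $n=\sigma^4N$ [4]. We therefore ask: *does an agent that only imitates itself need more data than an ideal statistician?*

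We show that at weak signal it does not, even by a constant factor. The closest guarantee we know is due to Wu and Zhou [5], who prove that randomly initialized EM, which uses soft labels, succeeds for $n\gtrsim\sigma^4N\log^3n$. Sharp transitions from an uninformative start have been obtained for message passing [6] and for Glauber and Langevin dynamics [7] in spiked matrix models, whose energy is quadratic. Hard labels produce a discontinuous, irreversible update on a non-quadratic random landscape. The rigorous mean-field theory of batch reuse [8] describes bounded time horizons, whereas learning from a random start takes a time that diverges with $N$.

*Conceptual framework.—* After division by $\sigma$, the environment of [1] produces

$$x^\nu=\sigma^{-1}y^{\star\nu}\mu+z^\nu,\qquad \nu=1,\dots,n=\beta N. \tag{1}$$

Here $\mu$ is a unit vector, the hidden labels $y^{\star\nu}$ are fair signs, and $z^\nu\sim\mathcal N(0,I_N)$, all independent. These samples are drawn once.

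The agent starts from a uniformly random unit vector $u_0$. At each step, every sample joins the batch independently with probability $p=\alpha/\beta$, recorded by $b_t^\nu\in\{0,1\}$. The mean batch size is thus $\alpha N$. The update is

$$y_t^\nu=\operatorname{sign}(u_t\cdot x^\nu),\qquad u_{t+1}\propto\sum_\nu b_t^\nu y_t^\nu x^\nu,\qquad |u_{t+1}|=1. \tag{2}$$

This is the infinite-regularization limit of the logistic fit in [1], with a Bernoulli version of their resampling protocol. The alignment is $\phi_t=u_t\cdot\mu$.

The natural variables are

$$\varepsilon=\beta^{-1/2},\qquad T=\frac{\pi\sqrt\beta}{4\alpha},\qquad \Theta=\frac{\sqrt\beta}{\sigma^2}. \tag{3}$$

We fix the effective temperature $T$ and the signal strength $\Theta$, and take $\varepsilon$ small. For $\Theta>0$ this means that $\sigma$ is large. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $\varepsilon$. An interval of *duration* $\tau$ consists of $\lfloor\tau/\varepsilon\rfloor$ consecutive steps.

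*Learning at the threshold.—*

**Theorem 1.** *Let $1<T<\Theta$. There are $\delta,C,\varepsilon_0>0$, depending only on $T$ and $\Theta$, with the following property. For each $\varepsilon<\varepsilon_0$ there are random times $t_N$ such that, for every fixed $K$, w.h.p.*

$$t_N\le C\sigma^2\log N,\qquad |\phi_t|\ge\delta\quad\text{for all }t_N\le t\le t_N+K,$$

*and $\phi_t$ has constant sign on this range.*

In the original variables, the hypothesis is a window of batch sizes,

$$\frac\pi4\,\sigma^2<\alpha<\frac\pi4\sqrt\beta. \tag{4}$$

Its lower edge is the large-$\sigma$ form of the fresh-data threshold in [1]. The window is nonempty exactly when $\beta>\sigma^4$. For $\beta\le\sigma^4$ and uniformly random $\mu$, every unit-norm estimator has vanishing alignment; the End Matter recalls the short proof of this known fact.

Let $\beta_c(\sigma)$ be the infimum of the $\beta$ for which some batch size gives nonvanishing alignment. Then

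$$\lim_{\sigma\to\infty}\beta_c(\sigma)/\sigma^4=1.$$

*Replication without learning.—* The upper edge of (4) is a transition of its own. Let $\bar u_I$ be the average of $u_t$ over a time interval $I$. Its norm measures how much of the rule persists through $I$.

**Theorem 2.** *Fix $\Theta\ge0$, where $\Theta=0$ means pure noise. Consider intervals within the first $\log^2N$ steps.*

*(a) Let $T>1$. For every $\kappa>0$ there are $\tau\ge1$ and $\delta>0$ such that, for all small $\varepsilon$, w.h.p. every interval $I$ of duration $\tau$ on which $|\phi_t|\le\delta$ satisfies $|\bar u_I|\le\kappa$.*

*(b) Let $T<1$. For every $\ell\ge1$ there is $\tau$ such that, for all small $\varepsilon$, w.h.p. every interval of duration $\tau$ contains an interval $I$ of duration $\ell$ with $|\bar u_I|\ge(1-T)/2$.*

Below the batch size $\frac\pi4\sqrt{nN}$, a persistent rule must therefore have been aligned with the environment. This is the principle found in [1] for fresh data. Above that size, rules persist on pure noise for times much longer than $1/\varepsilon$.

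*Theoretical analysis.—* For small $\varepsilon$, batch noise acts like a heat bath at temperature $T$ on the landscape $\sum_\nu|u\cdot x^\nu|$. The alignment is amplified when $\Theta\chi>1$, where $\chi$ is the integrated response of the weights to their recent past.

We first prove that the fluctuation–dissipation relation $T\chi=1-q$ holds at most times, where $q$ is the overlap with the older weights. Bounding violations of this relation by entropy production is an idea of Cugliandolo, Dean and Kurchan [9]; see also the locally stationary distributions of [10]. We implement it along single trajectories with a forward–backward martingale decomposition [11].

Next, Gaussian conditioning [12] shows that a plateau $q>0$ without alignment must solve an equation of Thouless–Anderson–Palmer type [13]. An explicit inequality excludes this for every $T>1$. The gain is then $\Theta/T$, which can exceed one whenever $\Theta>1$. Finally, monotonicity of the labels makes the response nonnegative, which lets us follow the alignment from order $N^{-1/2}$ to order one.

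*Conclusion.—* At weak signal, self-imitation learns from asymptotically as few samples as any method. Batches must be large enough to transmit the rule and small enough to erase accidents of the dataset. These requirements become compatible exactly at the information-theoretic threshold. We do not determine the steady-state alignment, and we do not prove that learning fails outside (4). Finite regularization and the exact value of $\beta_c$ at moderate $\sigma$ remain open.

## References

[1] S. Ariosto, J. Garnier-Brun, L. Saglietti and D. Straziota, arXiv:2509.23212.

[2] S. Oymak and T. C. Gulcu, arXiv:2006.11006.

[3] D. Silva-Sánchez and R. R. Lederman, arXiv:2506.14952; R. R. Lederman et al., arXiv:2602.09936.

[4] M. Biehl and A. Mietzner, J. Phys. A **27**, 1885 (1994); J. Baik, G. Ben Arous and S. Péché, Ann. Probab. **33**, 1643 (2005); J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu, IEEE Trans. Inf. Theory **64**, 4872 (2018).

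[5] Y. Wu and H. H. Zhou, arXiv:1908.10935.

[6] G. Li, W. Fan and Y. Wei, arXiv:2302.03682.

[7] A. Rajaraman and D. X. Wu, arXiv:2512.02384; R. Gheissari, C. Grant and T. Yu, arXiv:2604.20008; *Non-asymptotic dynamical mean field theory of Langevin algorithms in the spiked matrix model*, arXiv:2612.23526.

[8] C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala and L. Zdeborová, arXiv:2210.06591; Z. Fan and L. Wang, arXiv:2601.21093.

[9] L. F. Cugliandolo, D. S. Dean and J. Kurchan, Phys. Rev. Lett. **79**, 2168 (1997).

[10] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu, arXiv:2405.20849.

[11] T. J. Lyons and W. Zheng, Astérisque **157–158**, 249 (1988).

[12] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014); Y. M. Lu, IEEE Trans. Inf. Theory **67**, 8264 (2021).

[13] D. J. Thouless, P. W. Anderson and R. G. Palmer, Philos. Mag. **35**, 593 (1977).

[14] P. Erdős, W. Feller and H. Pollard, Bull. Amer. Math. Soc. **55**, 201 (1949).

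[15] T. Bonis, Probab. Theory Relat. Fields **178**, 827 (2020).

[16] A. van der Vaart and J. Wellner, *Weak Convergence and Empirical Processes* (Springer, 1996), Secs. 2.5, 2.6 and 2.14.

# End Matter

## Conventions and basic estimates

Put $\theta=\sigma^{-2}=\Theta\varepsilon$ and $\gamma=\sqrt{2/\pi}$, so that $\varepsilon/p=2T\gamma^2$. Let $X$ and $Z$ have rows $x^\nu$ and $z^\nu$. With entrywise products, define

$$s_t=b_ty_t/p,\qquad \tilde s_t=s_t-y_t,\qquad w_{t+1}=\frac{X^\top s_t}{\gamma n},\qquad \xi_t=\frac{X^\top\tilde s_t}{\gamma n}.$$

Then $u_{t+1}=w_{t+1}/|w_{t+1}|$. Write $Q(t,k)=u_t\cdot u_k$ and $\Xi_I=\sum_{k\in I}\xi_k$. Let $\Pi_t$ project onto $E_t=\operatorname{span}(\mu,u_0,\dots,u_t)$.

Only times of order at most $\log^2N$ are considered. The letters $h,\ell,L,\tau$ denote durations, and $t-\ell$ is short for $t-\lfloor\ell/\varepsilon\rfloor$. Constants $C$ depend only on $T,\Theta$. Constants $C_\varepsilon$ may also depend on $\varepsilon$ and on fixed lags. There are two kinds of error, both uniform in time:

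- $o_N$ tends to zero in probability as $N\to\infty$ at fixed $\varepsilon$.
- $o(1)$ is w.h.p. below any given tolerance once $\varepsilon$ is small, all durations being fixed.

Lemmas 1–3 are proved in the Supplemental Material.

**The drift.** For unit $u$ and arbitrary $v$, with $\operatorname{sign}0=0$, set

$$D(u)=\frac1\varepsilon\Big(\frac{X^\top\operatorname{sign}(Xu)}{\gamma n}-u\Big),\qquad H(v)=\frac1\varepsilon\Big(\frac{\sum_\nu|v\cdot x^\nu|}{\gamma n}-|v|\Big).$$

Thus $\nabla H(v)=D(v/|v|)$ and $H(u)=u\cdot D(u)$.

**Lemma 1.** *W.h.p., $\|X^\top X/n-I\|\le C\varepsilon$ and $\max_\nu|x^\nu|^2\le2N$. Moreover, for all unit $u,u'$,*

$$|D(u)|\le C,\qquad |D(u)-D(u')|\le C|u-u'|^{1/5}+C\sqrt\varepsilon.$$

Given such data and the past, $\xi_t$ is centered with covariance $(2T\varepsilon/N)(I+O(\varepsilon))$. By Chebyshev's inequality, $|\xi_t|^2=2T\varepsilon+O(\varepsilon^2)$. Its projection on any previously determined subspace of polylogarithmic dimension is $o_N$. Normalizing $w_{t+1}=u_t+\varepsilon D(u_t)+\xi_t$ gives $|w_{t+1}|=1+O(\varepsilon)$ and

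$$u_{t+1}=u_t+\varepsilon F(u_t)+\xi_t+O(\varepsilon^{3/2}),\qquad F(u)=D(u)-(H(u)+T)u. \tag{5}$$

In particular, for $h\le1$,

$$|u_t-u_{t-h}|\le C\sqrt h+o(1),\qquad |\phi_t-\phi_{t-h}|\le Ch+o(1),\qquad T\varepsilon\le\operatorname{dist}(u_{t+1},E_t)^2\le C\varepsilon. \tag{6}$$

**Lemma 2 (time reversal).** *Fix $\tau$ and take $\varepsilon$ small. W.h.p., every interval $J=[t_0,t_0+\tau]$ carries numbers $d_k\ge0$ with $\sum_kd_k^2\le C\varepsilon$, where $C$ does not depend on $\tau$, such that the following holds. Let $I=[j,k)\subset J$ start at least a unit duration after $t_0$. Let $v$ be a unit vector of $E_{t_0}$, or $v=u_t$ with $k\le t\in J$. Then*

$$|v\cdot(2(u_k-u_j)-\Xi_I)|\le d(I)+o(1),\qquad d(I):=\sum_{i\in I}d_i. \tag{7}$$

By Cauchy–Schwarz, $d(J)\le C\sqrt\tau$. Likewise, disjoint subintervals $I_i$ of duration $\ell$ satisfy $\sum_id(I_i)^2\le C\ell$.

**The response.** On $\mathbb R^n$ use $\langle f,f'\rangle=f\cdot f'/n$, with norm $\|\cdot\|$. Let $P_t$ project onto $\operatorname{span}(s_k:k<t)$. Orthonormalize $\mu,u_0,u_1,\dots$ into $e_{-1},e_0,e_1,\dots$, and $s_0,s_1,\dots$ into $f_0,f_1,\dots$.

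Reveal $Ze_{-1},Ze_0,Z^\top f_0,Ze_1,\dots$ in this order. The unexplored block of $Z$ stays standard Gaussian. Hence there are independent standard Gaussian vectors $g_k\in\mathbb R^n$ and $g_k'\in\mathbb R^N$, each independent of the earlier queries and of $(u_0,b,y^\star)$, such that

$$\begin{aligned}Ze_k&=g_k+\sum_{j<k}f_j\big(\varepsilon\,e_k\cdot Vf_j-\langle f_j,g_k\rangle\big),\\ Z^\top f_k/n&=\varepsilon Vf_k+\sum_{j\le k}e_j\big(\langle f_k,g_j\rangle-\varepsilon\,e_j\cdot Vf_k\big).\end{aligned} \tag{8}$$

Here $V$ is the linear map with $Vf_k=g_k'/\sqrt N$. For $v$ in the span of the $e_k$, define linear maps $\eta$ and $a$ by

$$\eta(v)=\sum_k(e_k\cdot v)g_k,\qquad Xv=\eta(v)+\sqrt\theta\,(\mu\cdot v)y^\star+\varepsilon a(v). \tag{9}$$

The quantities $\langle f_j,g_k\rangle$ for $j<k$, $e_j\cdot Vf_k$ for $j\le k$, and $Vf_j\cdot Vf_k-\delta_{jk}$ are all $O(N^{-1/2}\log N)$. For bounded $v,f$ in the respective spans it follows that

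$$\langle f,a(v)\rangle=Vf\cdot v+o_N,\qquad \|a(v)\|\le|v|+o_N,\qquad P_ta(v)=a(\Pi_tv)+o_N. \tag{10}$$

For the last identity, note that $a(E_t)$ lies in the range of $P_t$. If $v\perp E_t$ and $f$ is in that range, then $Z^\top f\in E_t$, so $\varepsilon\langle f,a(v)\rangle=-\langle f,\eta(v)\rangle=o_N$.

Define the response $R$ and its integral $\chi$ by

$$a(u_t)=\frac\varepsilon\gamma\sum_{k<t}R(t,k)s_k,\qquad \chi_t(I)=\varepsilon\sum_{k\in I}R(t,k). \tag{11}$$

Half-spaces in the variables $g_k$ produce only $e^{\operatorname{polylog}N}$ sign patterns on the $n$ rows. Symmetrization and Hoeffding's inequality therefore give three facts, uniformly in bounded $v,v'$.

**(U1)** The empirical law of the entries of $(y^\star,\eta(v),\eta(v'))$ converges, with second moments, to that of a fair sign and an independent Gaussian pair with the Gram matrix of $v,v'$. For unit vectors, up to $o_N$,

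$$\langle\operatorname{sign}\eta(v),\operatorname{sign}\eta(v')\rangle=\gamma^2\arcsin(v\cdot v'),\qquad \langle\operatorname{sign}\eta(v),\eta(v')\rangle=\gamma\,v\cdot v'.$$

With (9) and (10), this also gives $\|y_k-\operatorname{sign}\eta(u_k)\|=o(1)$.

**(U2)** We have $\|\tilde s_k\|^2=(1-p)/p+o_N$. Up to $o_N$, the vector $\tilde s_k$ is orthogonal to the other $\tilde s_j$, to the range of $P_k$, and to $y^\star$, $\eta(v)$ and $\operatorname{sign}\eta(v)$. Indeed, $b_k$ is independent of the past and of all the $g_j$ jointly.

**(U3)** Conditioning on the queries up to $Ze_t$, and writing $g$ for a scalar standard Gaussian,

$$P_t\operatorname{sign}\eta(v)=P_t\,\mathbb E_g\operatorname{sign}\big(\eta(\Pi_tv)+|v-\Pi_tv|\,g\big)+o_N.$$

**Lemma 3 (linear response).** *There are kernels with $|A_{tk}|,|A'_{tk}|\le C_\varepsilon$ uniformly in $t,k$, and $A_{tt},A'_{tt}=1+o(1)$, such that*

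$$\phi_{t+1}=\sum_{k\le t}(A_{tk}+\theta A'_{tk})\phi_k+\zeta_t/\sqrt N, \tag{12}$$

*where $\sup_t|\zeta_t|/(t+1)^4$ is bounded in probability. At each fixed lag $t-k$, the kernels $A,A',R$ lie between $-o_N$ and $C_\varepsilon$, and*

$$R(t+1,k)=\sum_{k<j\le t}A_{tj}R(j,k)+\delta_{tk}/|w_{t+1}|+o_N. \tag{13}$$

*On any fixed horizon, $A$ and $A'$ have deterministic limits as $N\to\infty$. The pair $(\sqrt N\phi_0,\zeta)$ converges in law to a standard Gaussian variable and an independent sequence.*

**Lemma 4 (fluctuation–dissipation).** *On a window of fixed duration ending at $t$, we have $\varepsilon\sum_kR(t,k)^2\le C$. In the setting of Lemma 2,*

$$|T\chi_t([j,k))-Q(t,k)+Q(t,j)|\le d([j,k))+o(1). \tag{14}$$

*There is also $h_0\in(0,1]$ such that, for each fixed $h\le h_0$ and small $\varepsilon$, w.h.p. at all times*

$$\chi_t([t-h,t-h/2))\ge h/4. \tag{15}$$

*Proof.* For weights $\omega_k$ on the window, let $\mathcal S=\sum\omega_k\tilde s_k$. By (U2), $\|\mathcal S\|^2=(1+o(1))(2T\gamma^2/\varepsilon)\sum\omega_k^2$. In (11), the terms before the window are orthogonal to $\mathcal S$ up to $o_N$. Inside the window, write $s_k=\tilde s_k+\operatorname{sign}\eta(u_k)+o(1)$. This gives

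$$\langle a(u_t),\mathcal S\rangle=2T\gamma(1-p)\sum\omega_kR(t,k)+o(1)\|\mathcal S\|\Big(1+\varepsilon\sum|R(t,k)|\Big).$$

The choice $\omega_k=\varepsilon R(t,k)$, together with $\|a(u_t)\|\le1+o_N$, proves the first claim.

The choice $\omega=\varepsilon\mathbf 1_I$ gives

$$u_t\cdot\Xi_I=\langle a(u_t),\mathcal S\rangle/\gamma+o_N=2T\chi_t(I)+o(1),$$

so (14) follows from (7). For $I=[t-h,t-h/2)$, summing (5) gives $u_t\cdot\Xi_I=Th+O(h^{3/2})+o(1)$. This proves (15). ∎

Let $I=[t-\ell,t)$. Since $R\ge-o_N$, averaging (14) over the intervals $[j,t)$ with $j\in I$ yields

$$T\chi_t(I)\ge1-|\bar u_I|-d(I)-o(1). \tag{16}$$

## Absence of an unaligned plateau

**Lemma 5.** *Let $T>1$. Consider a sequence of realizations, with times $t_0\le t-\ell$ and $\ell\ge1$, along which $\varepsilon$, $\phi_t$ and all the preceding errors on $[t_0,t]$ tend to zero. Put $m=\Pi_{t_0}u_t$, and suppose that:*

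1. *$\Pi_{t_0}u_k-m\to0$ uniformly for $k\in[t-\ell,t]$;*
2. *$T\chi_t([k,t))-1+Q(t,k)\to0$ uniformly for $k\in[t_0,t]$;*
3. *$|m|^2$, $Q(t,t-\ell)$ and $Q(t,t_0)$ have a common limit $q$.*

*Then $q=0$.*

*Proof.* Assume $q>0$. By (15), $q<1$. Set $\chi=(1-q)/T$ and $P=P_{t_0}$. The measure $\varepsilon R(t,k)$ has vanishing mass on $[t_0,t-\ell)$. On $[t-\ell,t)$ its atoms are $O(\sqrt\varepsilon)$, and its image under $k\mapsto Q(t,k)$ converges to $dx/T$ on $[q,1]$.

*Stationarity.* Sum (5) over $[t-h,t)$ and pair with $m$. Hypothesis 1, (6) and Lemma 1 give $m\cdot F(u_t)=O(h^{1/10})+o(1)$ for every fixed $h\le1$. Hence $m\cdot F(u_t)\to0$. With $v_\lambda=u_t+\lambda m$, Lemma 1 then gives, for each fixed small $\lambda>0$,

$$\frac1\lambda\Big(\frac{H(v_\lambda)}{|v_\lambda|}-H(u_t)\Big)=Tq+O(\lambda^{1/5})+o(1). \tag{17}$$

*The energy along this line.* Apply the inequality

$$\big||x+r|-|x|-r\operatorname{sign}x\big|\le2|r|\mathbf 1_{|x|\le|r|}$$

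to (9), with $r=\varepsilon a(v_\lambda)$. Cauchy–Schwarz, (U1) and $\phi_t\to0$ give

$$H(v_\lambda)=\gamma^{-1}\langle\operatorname{sign}\eta(v_\lambda),a(v_\lambda)\rangle+o(1).$$

Define

$$Y_\lambda=\gamma^{-1}\mathbb E_g\operatorname{sign}\big((1+\lambda)\eta(m)+\sqrt{1-q}\,g\big),\qquad Y=Y_0,\qquad Y'=\partial_\lambda Y_\lambda|_{\lambda=0}.$$

For $k\in[t-\ell,t)$, (U1)–(U3) give $Ps_k=\gamma PY+o(1)$. Applying $P$ to (11) and using (10), the part of $a(u_t)$ with $k<t_0$ is therefore $a(m)-\chi PY+o(1)$.

Evaluate this part and $\lambda a(m)$ with (U3), and the remaining terms with (U1) and (U2). The result is

$$H(v_\lambda)=\langle Y_\lambda,(1+\lambda)a(m)-\chi PY\rangle+\frac1T\int_q^1\arcsin\frac{x+\lambda q}{\sqrt{1+2\lambda q+\lambda^2q}}\,dx+o(1). \tag{18}$$

The first term has uniformly bounded second derivative in $\lambda$, and the second is a fixed $C^1$ function. We may thus insert (18) in (17) and send $\lambda\to0$ last.

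Put $\psi=Y'+(1-q)Y$. The first term contributes $\langle\psi,a(m)\rangle-\chi\langle\psi-Y,PY\rangle$. The integral contributes

$$\frac qT\int_q^1\Big(\frac{1-x}{\sqrt{1-x^2}}-\arcsin x\Big)dx=-\chi q\arcsin q.$$

By (U1), $\langle Y_\lambda,Y_{\lambda'}\rangle\to\arcsin(\rho_\lambda\rho_{\lambda'})$, together with derivatives, where $\rho_\lambda=(1+\lambda)\sqrt q/\sqrt{1+2\lambda q+\lambda^2q}$. With $S=(1-q^2)^{-1/2}$, this gives

$$\|Y\|^2\to\arcsin q\le qS,\qquad \langle Y,Y'\rangle\to q(1-q)S,\qquad \|Y'\|^2\to q(1-q)^2S^3.$$

Writing $P^\perp=1-P$, equation (17) becomes

$$Tq+\chi q(1-q)S=\langle\psi,a(m)\rangle+\chi\langle\psi-Y,P^\perp Y\rangle+o(1). \tag{19}$$

*This equation has no solution.* We have $\|\psi\|\le\Psi+o(1)$, where $\Psi^2=q(1-q)^2(3S+S^3)$. The vector $a(m)$ lies in the range of $P$ and has norm at most $\sqrt q+o(1)$. With $B=\|P^\perp\psi\|$, the right side of (19) is asymptotically at most

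$$\sqrt q\sqrt{\Psi^2-B^2}+\frac{\chi B^2}4\le\sqrt q\,\Psi-B^2\Big(\frac{\sqrt q}{2\Psi}-\frac\chi4\Big)\le\sqrt q\,\Psi.$$

The last step uses $\chi\Psi\le2\sqrt q\,(1-q)^2S^{3/2}\le2\sqrt q$.

Divide (19) by $q(1-q)$ and square. With $z=T^2/((1-q)^2S)$, we obtain $z+z^{-1}\le1+S^2$. But $T>1$ implies $z>(1+q)/(1-q)$, so

$$z+z^{-1}>\frac{2+2q^2}{1-q^2}\ge\frac{2-q^2}{1-q^2}=1+S^2.$$

This is a contradiction. ∎

**Proof of Theorem 2(a).** Suppose the claim fails for some $\kappa$. Then there are realizations and intervals $I$ of duration $\tau\to\infty$ with $\sup_I|\phi|\to0$ and $|\bar u_I|>\kappa$. We may take $\varepsilon$ small after $\tau$, and then $N$ large, so that the preceding lemmas hold on $I$ with errors as small as we wish.

Pass to a subsequence along which, for every integer $\ell$, the averages over $t\in I$ of $|\Pi_{t-\ell}u_t|^2$ and $Q(t,t-\ell)$ converge. Call the limits $q_1(\ell)$ and $q_2(\ell)$. Here and below we omit an initial part of $I$ of bounded duration.

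The function $q_1$ is nonincreasing. Since $d(I)\le C\sqrt\tau$, the average of $d([t-L,t))$ vanishes for each fixed $L$. By (14), outside a vanishing fraction of times $t$, the map $k\mapsto Q(t,k)$ is asymptotically nondecreasing on $[t-L,t]$. Hence $q_2$ is nonincreasing too. Averaging over subintervals of duration $L$ gives $\kappa^2\le q_2(\ell)+O(\ell/L)$. Thus $q_2(\ell)\ge\kappa^2$ for every $\ell$.

Choose $t\in I$ uniformly, and $t_0$ uniformly in $[t-2L,t-L]$. Let $d'$ denote the numbers of Lemma 2 for the interval $[t_0,t_0+2L]$. Consider

$$\mathcal E=d([t_0,t))+d'([t-\ell,t))+|\Pi_{t-\ell}u_t-\Pi_{t_0}u_t|^2+|Q(t,t-\ell)-Q(t,t_0)|.$$

Its limiting mean is at most

$$C\ell/\sqrt L+q_1(\ell)-q_1(2L)+q_2(\ell)-q_2(2L),$$

which vanishes as $L\to\infty$ and then $\ell\to\infty$. We can therefore select $(t_0,t,\ell)$ with $\mathcal E\to0$ and $Q(t,t-\ell)\to q\ge\kappa^2/2$.

Hypothesis 1 of Lemma 5 follows from (7), because the noise after $t_0$ has projection $o_N$ on $E_{t_0}$. Hypothesis 2 follows from (14). Hypothesis 3 follows from

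$$Q(t,t-\ell)=\Pi_{t-\ell}u_t\cdot u_{t-\ell}=m\cdot\Pi_{t_0}u_{t-\ell}+o(1)=|m|^2+o(1).$$

Lemma 5 now gives $q=0$, a contradiction. ∎

## Memorization at large batch size

**Proof of Theorem 2(b).** Put $\kappa=(1-T)/2$ and $\rho=(1-3\kappa/2)/T>1$. Choose $j\ge1$ with $T\rho^{2j}>L:=(j+1)\ell$. For large $\tau$, Lemma 2 provides a subinterval $J=[t_0,t_0+L]$, past the first unit duration, with $d(J)\le\kappa/4$.

Suppose every interval $I\subset J$ of duration $\ell$ has $|\bar u_I|<\kappa$. By (16), $\chi_t([t-\ell,t))\ge\rho$ whenever $[t-\ell,t]\subset J$.

Let $\omega^0$ be the unit mass at the end of $J$. For $k\in J$, define

$$\omega^{i+1}_k=\varepsilon\sum_{t\in J,\,t>k}\omega^i_tR(t,k),\qquad v_i=(1-\Pi_{t_0})\sum_{t\in J}\omega_t^iu_t.$$

For $i\le j$, the sums $\sum_k|\omega^i_k|$ are bounded independently of $\varepsilon$, by Lemma 4. Since $R\ge-o_N$, we also have $\sum_k\omega^j_k\ge\rho^j-o_N$.

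Modulo the range of $P_{t_0}$, we have $a(v_i)=\gamma^{-1}\sum_k\omega_k^{i+1}s_k$. Pairing with $\eta(v_{i+1})$ and using (U1) and (U2) gives $\langle a(v_i),\eta(v_{i+1})\rangle=|v_{i+1}|^2+o(1)$. By (10), $|v_{i+1}|\le|v_i|+o(1)$, and hence $|v_{j-1}|\le1+o(1)$.

Now pair $a(v_{j-1})$ with $\mathcal S=\sum_k\omega^j_k\tilde s_k$, as in Lemma 4. This gives $\|\mathcal S\|/\gamma\le1+o(1)$. On the other hand,

$$\frac{\|\mathcal S\|^2}{\gamma^2}=(1+o(1))\frac{2T}\varepsilon\sum_k(\omega_k^j)^2\ge(1-o(1))\frac{2T\rho^{2j}}L\ge2-o(1).$$

This is a contradiction. ∎

## Ignition from a random start

Let $1<T<\Theta$. Choose a small $\kappa>0$ with $\rho:=(1-2\kappa)(1-3\kappa)\Theta/T>1$. Let $\ell$ and $\delta_1$ be the duration and the alignment bound that Theorem 2(a) provides for this $\kappa$. Fix $h\le h_0$ so that, by (6), $\phi$ varies by at most $\delta_1/2$ over duration $h$.

Say that a sequence $x$, extended by zero to negative times, *satisfies $(\mathrm K_t)$* if $x\ge0$ on $[t-\ell,t]$ and

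$$x_{t+1}\ge\sum_{k\in[t-\ell,t]}A^+_{tk}x_k+(1-\kappa)\theta x_t.$$

Here $A^+$ is the positive part of $A$. The condition implies $x_{t+1}\ge x_t/2$.

**Lemma 6.** *There are $c,\tau>0$, independent of $\varepsilon$, such that the following holds w.h.p. for small $\varepsilon$, with $\Lambda=2^{\varepsilon/\tau}$. If $x$ satisfies $(\mathrm K)$ on $[j-\ell,t)\subset[0,\infty)$, and $|\phi|\le\delta_1$ on $[j,t)$, then*

$$x_t\ge c\,\Lambda^{t-j}\min_{[j-h,j]}x.$$

*Proof.* Iterate $(\mathrm K)$ and compare with (13), treating $(1-\kappa)\theta x_k$ as a source. For $t'\in[j,t]$ this gives

$$x_{t'}\ge(1-2\kappa)\Theta\,\chi_{t'}(I)\min_Ix, \tag{20}$$

both for $I=[t'-\ell,t')$ and for $I=[t'-h,t'-h/2)$.

Divide $[j,t]$ into cells of duration $\ell$, and let $M_i$ be the minimum of $x$ on cell $i$. The second choice of $I$, together with (15), gives

$$M_1\ge c_1\min_{[j-h,j]}x,\qquad M_{i+1}\ge c_1M_i,$$

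with $c_1>0$ independent of $\varepsilon$.

Group the cells into blocks of duration $\tau$, and apply Lemma 2 to each block. Suppose two consecutive cells, after the first cell of their block, have total $d$-mass at most $\kappa$. Then (16) and Theorem 2(a) give $T\chi_{t'}([t'-\ell,t'))\ge1-3\kappa$ throughout the second cell. By (20) and induction on $t'$, we get $M_{i+1}\ge\rho M_i$.

Each block contains at most $C\ell/\kappa^2$ exceptional pairs, whatever the value of $\tau$. For large $\tau$, the quantity $M_i$ therefore at least doubles across each complete block. ∎

Using $x_{k+1}\ge x_k/2$ during an initial duration $\ell$, we deduce

$$x_k\le C_\varepsilon\Lambda^{k-t}x_t\quad\text{whenever $(\mathrm K)$ holds and $|\phi|\le\delta_1$ on $[k,t)$.} \tag{21}$$

The constant here does not depend on $t-k$.

**Proof of Theorem 1.** *Step 1: a sign is selected.* First let $N\to\infty$ on fixed horizons. By Lemma 3, $\sqrt N\phi_t$ converges in law to the solution of

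$$z_{t+1}=\sum_{k\le t}B_{tk}z_k+\zeta_t.$$

The kernel $B=\lim(A+\theta A')$ is deterministic and nonnegative. The variable $z_0$ is standard Gaussian and independent of $\zeta$.

Let $\Phi$ solve the same recursion with $\Phi_0=1$ and $\zeta=0$. Its finite-$N$ analogue, with kernel $A^++\theta A'^+$, satisfies $(\mathrm K)$. So (21) gives $\Phi_k\le C_\varepsilon\Lambda^{k-t}\Phi_t$ for all $k\le t$, and consequently $\Phi_{t+1}\le C_\varepsilon\Phi_t$.

The ratio $x_t=z_t/\Phi_t$ obeys

$$x_{t+1}=\sum_{k\le t}W_{tk}x_k+\zeta_t/\Phi_{t+1},\qquad W_{tk}=B_{tk}\Phi_k/\Phi_{t+1}.$$

The weights sum to one, satisfy $W_{tk}\le C_\varepsilon\Lambda^{k-t}$, and have $W_{tt}\ge1/C_\varepsilon$. The forcing is almost surely absolutely summable, so $x$ is bounded.

We show that $x$ converges, by the renewal argument of [14]. Let $x^*=\limsup x_t$. If $x_{t_i+1}\to x^*$, the bounds on $W$ force $x_{t_i}\to x^*$. Hence, for every $r$, there are arbitrarily late runs of $r$ values arbitrarily close to $x^*$. After such a run, the total weight that all later steps give to times before the run is $O(\Lambda^{-r})$. Thus $\liminf x_t\ge x^*-O(\Lambda^{-r})$ for every $r$.

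The limit of $x_t$ equals $z_0$ plus a variable independent of $z_0$. It is therefore almost surely nonzero.

Fix an arbitrarily small failure probability. There is then $C_1$ such that the following holds outside that probability, for every sufficiently large fixed $t_1$ and all large $N$. After possibly replacing $\phi$ by $-\phi$,

$$\sqrt N\phi_t\ge\Phi_t/C_1\quad(t_1/4\le t\le t_1),\qquad \sqrt N|\phi_t|\le C_1\Phi_t\quad(t\le t_1), \tag{22}$$

and $|\zeta_t|\le C_1(t+1)^4$ for all $t\le\log^2N$.

*Step 2: amplification.* Let $t_N$ be the first time with $|\phi_t|>\delta_1$. We claim that for $t_1/2\le t\le\min(t_N+K,\log^2N)$, the sequence $\phi$ satisfies $(\mathrm K_t)$ and

$$|\phi_k|\le C_2\Lambda^{k-t}\phi_t\quad(k\le t),\qquad \sqrt N\phi_t\ge\Lambda^t/C_2. \tag{23}$$

Here $C_2$ depends on $C_1$, $K$ and $\varepsilon$, but not on $t_1$.

We argue by induction. For $t\le t_1$, (23) follows from (22). For later $t\le t_N$, it follows from (22) and (21), given $(\mathrm K)$ at earlier times. The bound $\phi_{k+1}\ge\phi_k/2$ extends it to $t_N+K$ at the cost of a factor $(2\Lambda)^K$.

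It remains to derive $(\mathrm K_t)$ from (23). In (12), lags exceeding $r$ steps contribute at most $C_\varepsilon C_2\Lambda^{-r}\phi_t$ in absolute value. Negative kernel entries at smaller lags contribute $o_N\phi_t$. The noise contributes at most $C_1C_2(t+1)^4\Lambda^{-t}\phi_t$.

Choose $r\ge\ell/\varepsilon$, and then $t_1\ge4r$, so that these three errors total at most $\kappa\theta\phi_t/2$. All remaining terms are nonnegative, and $A'_{tt}\ge1-\kappa/2$. This proves $(\mathrm K_t)$ and closes the induction.

Since $\phi_t\le1$, (23) forces $t_N\le C\varepsilon^{-1}\log N$ for large $N$. Recall that $\varepsilon^{-1}=\Theta\sigma^2$.

*Step 3: persistence.* Suppose $\phi_t\le\delta_1$ for some $t\in[t_N,t_N+K]$. Let $j-1$ be the last earlier time with $\phi>\delta_1$. Then $\phi\ge\delta_1/2$ on $[j-h,j]$, and Lemma 6 gives $\phi_t\ge c\delta_1/2$. The theorem follows with $\delta=\min(\delta_1,c\delta_1/2)$. ∎

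## The information-theoretic bound

Let $\mu$ be uniform on the sphere and $\beta\theta^2\le1$. Write $\mathcal L(\mu)$ for the likelihood ratio against pure noise, and $\mathbb E_0$ for expectation under pure noise. With $\rho=\mu\cdot\mu'$,

$$\mathbb E_0\mathcal L(\mu)\mathcal L(\mu')=\cosh(\theta\rho)^n\le e^{N\rho^2/2}.$$

Under the prior, $\rho$ has density at most $C\sqrt N(1-\rho^2)^{(N-3)/2}$. Hence $\mathcal M=\iint_{|\rho|>\delta}\mathcal L(\mu)\mathcal L(\mu')$ satisfies $\mathbb E_0\mathcal M\to0$ for each $\delta>0$.

Two posterior samples have $|\rho|>\delta$ with probability $\mathbb E_0[\mathcal M/\int\mathcal L]\le\mathbb E_0\sqrt{\mathcal M}\to0$. Every unit estimator $\hat u$ therefore obeys

$$\mathbb E(\hat u\cdot\mu)^2\le\mathbb E\big\|\mathbb E[\mu\mu^\top\mid X]\big\|_F\le(\mathbb E\rho^2)^{1/2}\to0.$$

# Supplemental Material: Detailed calculations

## Regularity of the drift (Lemma 1)

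The first two bounds are standard Gaussian estimates. Since $D$ is odd, it suffices to prove the modulus of continuity. With $\phi=u\cdot\mu$,

$$\mathbb E[\operatorname{sign}(u\cdot x)x]=\gamma e^{-\theta\phi^2/2}u+\sqrt\theta\operatorname{erf}\big(\phi\sqrt{\theta/2}\big)\mu.$$

Thus $\mathbb ED$ is $C$-Lipschitz.

Let $\Delta=D-\mathbb ED$. Take $2^{-j}$-nets $\mathcal N_j$ of the sphere, of size $e^{C(j+1)N}$, down to a finest mesh of order $\varepsilon^4$. If $|u-u'|\le2^{2-j}$, the two labels of a sample differ with probability at most $C2^{-j}$. For unit $v$, the $k$th absolute moment of $(\operatorname{sign}(u\cdot x)-\operatorname{sign}(u'\cdot x))\,v\cdot x$ is then at most $k!\,C^k2^{-j/2}$.

Apply Bernstein's inequality, with a union bound over such pairs in $\mathcal N_j\cup\mathcal N_{j+1}$ and over a $\frac12$-net of $v$. W.h.p.,

$$|\Delta(u)-\Delta(u')|\le C\sqrt{j+1}\,2^{-j/4}+C\varepsilon(j+1).$$

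Summing along chains proves the claim on the finest net.

Now let $u$ be within $C\varepsilon^4$ of a point $u'$ of that net. A label can differ only if $|u'\cdot x^\nu|\le\varepsilon^2$ or $|(u-u')\cdot x^\nu|>\varepsilon^2$. A binomial bound and the bound on $\|X\|$ show that, uniformly, at most $CN\log(1/\varepsilon)$ samples qualify.

A Gaussian union bound gives $|X^\top f|\le CN\log^2(1/\varepsilon)$ for all $f\in\{0,\pm1,\pm2\}^n$ with support of that size. Hence $|D(u)-D(u')|\le C\varepsilon\log^2(1/\varepsilon)$. ∎

## Time reversal (Lemma 2)

Condition on data satisfying Lemma 1 and on the history up to $t_0$. All failure probabilities below are polynomially small in $N$, which permits a union bound over $t_0$.

**Gaussian approximation of one batch.** We use a smoothing argument in the spirit of [15]. Given the past, write

$$S=\sqrt{N/(2T\varepsilon)}\;\xi_t=\sum_\nu(b^\nu-p)a_\nu.$$

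Here $|a_\nu|^2\le C\varepsilon$, and $S$ has covariance $\Sigma=I+O(\varepsilon)$. Put $Y=S+\delta G$, with $\delta=\varepsilon^{1/6}$ and $G$ an independent standard Gaussian vector.

Toggling $b^\nu$ moves $Y$ by $\iota a_\nu$, where $\iota=1-2b^\nu$. Absorbing this shift into $G$ gives, for bounded $f$,

$$\mathbb E[(b^\nu-p)f(Y)]=p(1-p)\,\mathbb E\Big[f(Y)\,\iota\big(e^{\iota a_\nu\cdot G/\delta-|a_\nu|^2/2\delta^2}-1\big)\Big].$$

The factor multiplying $f(Y)$ on the right equals $a_\nu\cdot G/\delta+r_\nu$, with $\mathbb Er_\nu^2\le C\varepsilon^2/\delta^4$.

The negative score of $Y$ is $\varrho=\mathbb E[G\mid Y]/\delta$, and $\mathbb E|\varrho|^2\le N/\delta^2$. Summing the preceding identity against $a_\nu$ gives

$$Y=(\Sigma+\delta^2)\varrho+r,\qquad \mathbb E|r|^2\le Cpn\varepsilon^2/\delta^4\le CN\varepsilon/\delta^4.$$

Thus $\mathbb E|Y-\varrho|^2\le CN\varepsilon^{1/3}$. This is the Fisher information of $Y$ relative to the standard Gaussian. It bounds the squared Wasserstein distance, by the Gaussian transport and logarithmic Sobolev inequalities. So $S$ can be coupled with a standard Gaussian $G'$ within distance $r_0=C\varepsilon^{1/6}\sqrt N$ with probability $3/4$.

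We now improve this probability. Suppose $\mathbb P(S\in\mathcal A)\ge1/N$. By bounded differences, with probability $3/4$ the batch lies within Hamming distance $C\sqrt{n\log N}$ of a batch for which $S\in\mathcal A$. Such a change moves $S$ by $o(\sqrt N)$.

Hence $G'$ is within $2r_0$ of $\mathcal A$ with probability at least $1/2$. By Gaussian concentration, it is within $3r_0$ with probability at least $1-1/N$. Strassen's theorem therefore gives a coupling with $\mathbb P(|S-G'|>3r_0)\le1/N$.

**Comparison with a reversible diffusion.** Use this coupling at each step and fill in Brownian bridges. We obtain a Brownian motion $W$ with covariance $(2T/N)I$ per unit time, whose increments over time $\varepsilon$ are within $C\varepsilon^{2/3}$ of the $\xi_k$.

The discrepancies are martingale differences with conditional covariance $O(1/N)$. They are therefore pairwise orthogonal up to $o_N$, and their partial sums are $O(\sqrt\tau\,\varepsilon^{1/6})$. Define

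$$\hat u(r)=u_{t_0}+\int_0^rF(u_{t_0+\lfloor r'/\varepsilon\rfloor})\,dr'+W(r).$$

By (5), $\hat u(r)=u_{t_0+\lfloor r/\varepsilon\rfloor}+o(1)$ on $[0,\tau]$.

Let $U(x)=H(x)/\max(|x|,\frac12)-T|x|^2/2$, with its gradient expressed through $D$. Then $\nabla U=F$ on the unit sphere. Both $U+T|x|^2/2$ and its gradient are bounded by $C$.

By Lemma 1, the drift of $\hat u$ is $\nabla U(\hat u)+o(1)$. If the discrepancy ever exceeds $\tau^{-1/2}$, use the drift $\nabla U(\hat u)$ from then on. For small $\varepsilon$, w.h.p. this changes nothing.

Let $\mathbb Q$ be the law of the stationary diffusion $dx=\nabla U\,dr+dW$. It is reversible for the density proportional to $e^{NU/T}$. Consider also the process from $u_{t_0}$ with drift $-Tx$ on $[0,1]$ and drift $\nabla U$ afterwards.

By Girsanov's theorem, the density of $\hat u$ relative to this last process has second moment at most $e^{CN}$. At time $1$, that process has a Gaussian law whose density relative to equilibrium is at most $e^{CN}$. So, for events $\mathcal A$ concerning the path on $[1,\tau]$,

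$$\mathbb P(\hat u\in\mathcal A)\le e^{CN}\,\mathbb Q(\mathcal A)^{1/2}, \tag{24}$$

with $C$ independent of $\tau$.

**Backward increments.** Index steps from $t_0$. For $k\varepsilon\ge1$, put

$$M_k=\hat u(k\varepsilon)-\hat u((k+1)\varepsilon)-\int_{k\varepsilon}^{(k+1)\varepsilon}\nabla U(\hat u)\,dr.$$

Let $d_k$ be the norm of the projection of $M_k$ on the span of $E_{t_0}$ and the $\hat u(j\varepsilon)$ with $j>k$. Set $d_k=0$ for earlier $k$.

Under $\mathbb Q$, reversibility makes $M_k$ a centered Gaussian of covariance $(2T\varepsilon/N)I$, independent of the path after time $(k+1)\varepsilon$. The subspaces have total dimension $o(N)$. Successive conditioning therefore gives

$$\mathbb E_{\mathbb Q}\exp\Big(\frac N{8T\varepsilon}\sum_kd_k^2\Big)\le e^{o(N)}.$$

By (24), $\sum_kd_k^2\le C\varepsilon$ with probability at least $1-e^{-N}$.

Finally, the forward equation for $\hat u$ gives, for $I=[j,k)$,

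$$\sum_{i\in I}M_i=\Xi_I-2(u_k-u_j)+o(1).$$

Pairing with a unit vector of $E_{t_0}$, or with a later value of $\hat u$, proves (7). ∎

## Linear response (Lemma 3)

**Reduction to one sample.** Freeze the coefficients $e_j\cdot u_k$ and $R(k,j)$. By (9) and (11), every row follows the same scalar recursion,

$$y_k=\operatorname{sign}(\eta_k+\vartheta_k+r_k),\qquad \eta_k=\sum_{j\le k}(e_j\cdot u_k)g_j,\qquad r_k=\frac{\varepsilon^2}\gamma\sum_{j<k}R(k,j)\frac{b_jy_j}p, \tag{25}$$

with $\vartheta_k=\sqrt\theta\,y^\star\phi_k$. Below, $\mathbb E$ denotes expectation over a new row with the coefficients frozen.

As the coefficients vary, the output $y_t$ realizes at most $(m+1)^{C(t+1)^2}$ patterns on $m$ rows. Indeed, once the earlier outputs are fixed, each step is a linear threshold. The VC dimension is thus at most $C(t+1)^3$.

We use the following standard fact [16]. Multiply a class of binary functions of VC dimension $\mathsf d$ by a fixed square-integrable function. The resulting class is Donsker, and its expected maximal empirical deviation is $O(\sqrt{\mathsf d/n})$.

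Consequently $\langle s_t,g_j\rangle$, $\langle s_t,y^\star\rangle$ and $\langle s_t,s_k\rangle$ differ from their one-row expectations by at most $C_\varepsilon(t+1)^{3/2}/\sqrt N$ in mean. The same holds for the tail probabilities of $r_t$. The bound is uniform over coefficients, so their dependence on the data is harmless.

**The two recursions.** Let $\Gamma_t(\vartheta)=\mathbb Ey_t$ for deterministic fields $\vartheta$. This function is smooth, because $(\eta_k)$ is nondegenerate by (6). Put $G_{tk}(z)=\partial_k\Gamma_t(z\sqrt\theta\,\phi)$, and define

$$A_{tk}=\frac{G_{tk}(1)+G_{tk}(-1)}{2\gamma|w_{t+1}|},\qquad A'_{tk}=\frac{\int_{-1}^1G_{tk}(z)\,dz}{2\gamma|w_{t+1}|}.$$

Gaussian integration by parts and the fundamental theorem of calculus give

$$\sum_je_j\mathbb E[g_js_t]=\gamma|w_{t+1}|\sum_kA_{tk}u_k,\qquad \mathbb E[y^\star s_t]=\gamma|w_{t+1}|\sqrt\theta\sum_kA'_{tk}\phi_k.$$

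We have the exact identity $\gamma|w_{t+1}|\phi_{t+1}=\langle s_t,g_{-1}+\sqrt\theta\,y^\star\rangle$. Replacing its right side by the one-row expectation proves (12), with $\zeta_t$ the rescaled empirical deviation. Markov's inequality and $\sum_t(t+1)^{-5/2}<\infty$ give the bound on $\zeta$.

By (8),

$$\gamma w_{t+1}=\sum_je_j\mathbb E[g_js_t]+\varepsilon Vs_t+\sqrt\theta\,\langle y^\star,s_t\rangle\mu+o_N. \tag{26}$$

Pair this with $Vf$, and use (10) and $a(\mu)=0$. We obtain

$$a(u_{t+1})=\sum_kA_{tk}a(u_k)+\frac{\varepsilon s_t}{\gamma|w_{t+1}|}+o_N.$$

By (U2), each $s_k$ has norm at most $C_\varepsilon$ and distance at least one from the span of its predecessors. In any combination of $s_0,\dots,s_t$, a coefficient at fixed lag is therefore at most $C_\varepsilon$ times the norm. This proves (13), and also that $R$ is bounded at fixed lag.

**Size and sign of the kernels.** By (6), the fresh variable $g_k$ gives the field at step $k$ of (25) a conditional density at most $C/\sqrt\varepsilon$. Increasing $\vartheta_k$ by $\Delta$ changes nothing unless $y_k$ flips upward, which has probability at most $C\Delta/\sqrt\varepsilon$. Hence $|G_{tk}|\le C/\sqrt\varepsilon$.

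Suppose that $R(j,i)\ge-\delta$ for $k\le i<j\le t$. After an upward flip at step $k$, consider the first later label to flip downward. Its field has decreased by at most $C_\varepsilon\delta$, so it was within that distance of zero. This has conditional probability at most $C_\varepsilon\delta$, and so $G_{tk}\ge-C_\varepsilon\delta$.

Induction on the lag, alternating this estimate with (13), gives $A,A',R\ge-o_N$ at every fixed lag.

**The diagonal.** The case $t=0$ is immediate. For $t\ge1$, let $\varphi_\varsigma$ be the centered Gaussian density with standard deviation $\varsigma=e_t\cdot u_t\asymp\sqrt\varepsilon$. Then

$$G_{tt}(z)=2\,\mathbb E\,\varphi_\varsigma(\eta_t-\varsigma g_t+\vartheta_t+r_t).$$

By (10) and the uniform law above, $\mathbb P(|r_t|>\varepsilon^{2/3})\le C\varepsilon^{2/3}$ for $z=\pm1$. The bound extends to $|z|\le1$. Indeed, $z$ acts by shifting $g_{-1}$ by $z\sqrt\theta$, and the shifted density is at most $C$ times the sum of the two extreme ones.

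This exceptional event contributes $O(\varepsilon^{1/6})$ to $G_{tt}$. On its complement, bound $\varphi_\varsigma$ by its infimum and supremum over shifts of size $\varepsilon^{2/3}=o(\varsigma)$. Both bounds have expectation $(2\pi)^{-1/2}+o(1)$, since $\eta_t-\varsigma g_t\sim\mathcal N(0,1-\varsigma^2)$. Therefore $G_{tt}=\gamma+o(1)$.

**Fixed horizons.** By (10), (13), (26) and the uniform law, the coefficients at time $t+1$ are continuous functions of the earlier ones, up to $o_N$. By induction they converge to deterministic limits, and so do $A$, $A'$ and $|w_{t+1}|$.

By the Donsker property, $\zeta_t$ changes by $o_N$ when the coefficients are replaced by these limits. After this replacement it is a normalized sum of independent functions of the rows of $(g,b,y^\star)$, and is independent of $u_0$. The central limit theorem and $\sqrt N\phi_0\Rightarrow\mathcal N(0,1)$ complete the proof. ∎
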